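\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\hK}{\widehat{K}}
\begin{document}
\title{Exact Order of Growth for Continuous-Time Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how the optimal value of a continuous-time
linear programming problem with a nonnegative time-invariant technology and a
nonnegative objective depends on the horizon $T$. Whenever the expansion rate
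$\lambda$ is positive, the value has order $T^{\alpha}e^{\lambda T}$, where $\alpha$
is a dyadic rational number. No irreducibility or nondegeneracy is assumed.
Conversely, every dyadic rational number, positive or negative, occurs for constant
matrices with entries $0$ and $1$. The theorem covers Bellman's bottleneck problem,
Volterra constraints of convolution type and von Neumann's model of an expanding economy.
\end{abstract}

\section{Introduction}

In Wu \cite{wu}, strong duality is studied for the problem of maximizing
$\int_0^T a^{\top}z\,dt$ subject to $z\geq 0$ and
$Bz(t)\leq c(t)+\int_0^tK(t,s)z(s)\,ds$, where $B$, $K$ and $c$ are nonnegative.
The argument there rests on Gronwall-type bounds $e^{CT}$ for primal and dual solutions.
These bounds show that the optimal value $M(T)$ is at most exponential in $T$, but they
do not say how much can actually be produced by time $T$. In this paper, we answer
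that question for time-invariant technologies and $a\geq 0$. If the expansion rate
$\lambda$ is positive, then there are constants $0<C_1\leq C_2$ such that
\begin{equation}\label{main}
C_1T^{\alpha}e^{\lambda T}\leq M(T)\leq C_2T^{\alpha}e^{\lambda T}
\quad\mbox{for all large $T$,}
\end{equation}
and the set of exponents $\alpha$ that occur is exactly the set $\mathbb{Z}[1/2]$ of
dyadic rational numbers. Thus the orders $T^{3/8}e^{T}$ and $T^{-5/4}e^{T}$ occur, while
$T^{1/3}e^{T}$, $e^{T}\log T$ and $e^{T-\sqrt{T}}$ do not. For example, the data
\[
B=\begin{bmatrix}1&0&0\\0&1&1\\0&0&1\end{bmatrix},\quad
K=\begin{bmatrix}1&0&0\\1&1&0\\1&0&1\end{bmatrix},\quad
c=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad
a=\begin{bmatrix}0\\0\\1\end{bmatrix}
\]
give the order $\sqrt{T}\,e^{T}$. In units of $e^t$, the second good accumulates to the
level $T$. Raising the third good to the level $L$ takes time $L$ and uses up about $L^2$
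units of the second good, so $L$ can reach the order $\sqrt T$.

The problem goes back to the bottleneck processes of Bellman \cite{bel}, and its duality
theory to Tyndall \cite{tyn} and Levinson \cite{lev}. Its discrete-time form is the model
of von Neumann \cite{neu}. The expansion rates are classical. Kemeny, Morgenstern and
Thompson \cite{kmt} studied them for decomposable models, and Ye \cite{ye} gave an
interior-point algorithm for the largest one. The turnpike theorem of Radner \cite{rad}
has hypotheses under which the value has the order of a pure exponential. Polynomial
corrections are known for single-valued dynamics. Rothblum \cite{rot} and Friedland and
Schneider \cite{fs} determined them for a nonnegative matrix, and Beare and Toda \cite{bt}
extended Rothblum's index theorem to holomorphic matrix functions. Zijm \cite{zij} and
Bondarenko \cite{bon} treated componentwise maxima and minima of nonnegative linear maps.
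In all these results the exponent is an integer. Fractional growth is known in the
nonconvex problem of maximizing products of matrices with entries of both signs; see
Protasov and Jungers \cite{pj} and Varney and Morris \cite{vm}. To our knowledge, the order
of growth was not known for general bottleneck or von Neumann models, in which activities
have several inputs and outputs and compete for the same goods. Two of our tools are
borrowed: linear programming over an ordered field of functions, as in Jeroslow \cite{jer},
and the tropical device of retaining only the orders of the nonnegative vectors of a
subspace, as in Ardila, Klivans and Williams \cite{akw}.

Section 2 states the problem. In Section 3, we remove the exponential factor. In Section 4,
we find the levels that can be sustained over a time comparable to $T$; they are integer
powers of $T$. In Section 5, a perturbed problem describes the higher levels that can be
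held for a shorter time. In Section 6, we show that these levels are dyadic powers of $T$.
Section 7 contains the growth theorem and its converse.

\section{Formulation}

There are $p$ goods and $q$ activities. We make the following assumptions.
\begin{itemize}
\item $a\in\R^q_+$ is nonzero, and $B$ is a nonnegative $p\times q$ matrix with no zero column.
\item $K$ is a $p\times q$ matrix of nonnegative Borel measures on $(0,\infty)$ with
$\sup_{t\geq 0}K_{ij}((t,t+1])<\infty$. We denote by $\tau\leq\infty$ the supremum of
their supports.
\item $c:[0,\infty)\to\R^p_+$ is bounded and measurable, and its entries are bounded away
from zero on $[0,\tau)$.
\end{itemize}
Write $(K*z)(t)=\int K(du)z(t-u)$. A {\em feasible solution} is a locally bounded Borel
function $z:\R\to\R^q_+$ that vanishes for $t<0$ and satisfies
\begin{equation}\label{clp}
Bz(t)\leq c(t)+(K*z)(t)\quad\mbox{a.e. in }[0,\infty).
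\end{equation}
Taking suprema over the feasible solutions, we put
\[
M(T)=\sup\int_0^Ta^{\top}z(t)\,dt\quad\mbox{and}\quad
M_1(T)=\sup\int_{T-1}^Ta^{\top}z(t)\,dt .
\]
A solution of (\ref{clp}) on $[0,T]$ can be extended by zero, so $M(T)$ is the value of
the problem with horizon $T$. The kernel $K(du)=k(u)\,du$ gives the problem of \cite{wu} with
$K(t,s)=k(t-s)$. A constant density gives the problem of Bellman and Tyndall, and a point
mass gives von Neumann's model.

Activity $j$ {\em uses} good $i$ if $B_{ij}>0$, and {\em produces} it if $K_{ij}\neq 0$.
For $\mu>0$, let
\[
\hK(\mu)=\int e^{-\mu u}K(du)\quad\mbox{and}\quad
{\cal C}(\mu)=\{v\geq 0:Bv\leq\hK(\mu)v\}.
\]
Each nonzero entry of $\hK$ decreases strictly to zero. Hence the cones ${\cal C}(\mu)$
decrease, and they equal $\{0\}$ for large $\mu$. The {\em expansion rates} are
\[
\lambda_j=\sup\bigl(\{0\}\cup\{\mu>0:v_j>0\mbox{ for some }v\in{\cal C}(\mu)\}\bigr)
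\quad\mbox{and}\quad\lambda=\max_{a_j>0}\lambda_j .
\]

Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $|\cdot|$
is the sum of the absolute values of the entries. We write $X\lesssim Y$ if $X\leq CY$ with
$C$ depending only on the data, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\begin{Lem}\label{laplace}
If $\mu>\lambda_j$, then $\int_0^{\infty}e^{-\mu t}z_j(t)\,dt$ is bounded over all feasible
solutions.
\end{Lem}
\begin{proof}
Replace $z$ by zero after an arbitrary time. Its Laplace transform at $\mu$ then lies in the
polyhedron $\{v\geq 0:(B-\hK(\mu))v\leq\int_0^\infty e^{-\mu t}c\,dt\}$. The coordinate $v_j$
vanishes on the recession cone ${\cal C}(\mu)$, so it is bounded on the polyhedron.
\end{proof}

Let $\F$ be the field of real meromorphic germs at $\sigma=0$. If $\xi\in\F$ has the leading
term $\gamma\sigma^k$ with $\gamma\neq0$, we write $\ord\xi=k$.

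\begin{Lem}\label{gen}
Let $A$ be a matrix over $\F$ with $m$ columns, and let $N(\sigma)=\ker A(\sigma)$. There is a
finite set of analytic vectors $v$ such that $v(\sigma)\in N(\sigma)$ for all small
$\sigma\neq0$, and such that the vectors $v(\sigma)$ generate the cone $N(\sigma)\cap\R^m_+$
for all small $\sigma>0$. The same is true with $N(\sigma)^{\perp}$ in place of $N(\sigma)$.
\end{Lem}
\begin{proof}
The cone is generated by the nonnegative vectors that have minimal support in
$N(\sigma)\setminus\{0\}$. Each minor of $A$ vanishes identically or has no zero in a punctured
neighborhood of $0$. Thus the minimal supports do not depend on $\sigma$, and Cramer's rule gives
the corresponding vectors as meromorphic functions. Their entries have constant signs for small
$\sigma>0$. We keep the nonnegative ones and multiply them by a power of $\sigma$. Finally,
$N(\sigma)^{\perp}$ is the kernel of a matrix whose rows form a basis of $\ker A$ over $\F$.
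\end{proof}

\section{Normalized Problems}

From now on, we assume that $\lambda>0$. Let $J_-$, $J$ and $J_+$ be the sets of activities with
$\lambda_j<\lambda$, $\lambda_j=\lambda$ and $\lambda_j>\lambda$, respectively. Note that $a$ vanishes on
$J_+$. Let $P_+$ be the set of goods produced by some activity in $J_+$, and let $P$ be the set
of the other goods produced by some activity in $J$. Fix $\delta\in(0,\lambda/2)$ such that
$|\lambda_j-\lambda|>2\delta$ for $j\notin J$. We define the submatrices
\[
D=B_{PJ},\qquad\kappa(du)=e^{-\lambda u}K_{PJ}(du),\qquad\hk(\sigma)=\hK_{PJ}(\lambda+\sigma).
\]
Then $\kappa$ has no zero row, $\int e^{2\delta u}\kappa(du)$ is finite, and $\hk$ is holomorphic
for $\operatorname{Re}\sigma>-\lambda$. For each $\mu>0$, the assumption on $K$ also gives
\begin{equation}\label{tail}
\int_{(t,\infty)}e^{-\mu(u-t)}K_{ij}(du)\leq C_{\mu}1_{[0,\tau)}(t)\quad\mbox{for }t\geq0.
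\end{equation}

\begin{Lem}\label{crit}
The following properties hold.
\begin{enumerate}
\item[{\em (i)}] The activities in $J\cup J_+$ use only goods in $P\cup P_+$.
\item[{\em (ii)}] There is $v^+\geq0$, supported on $J_+$, such that $(\hK(\mu)-B)v^+$ is
nonnegative, and positive on $P_+$, for $0<\mu\leq\lambda+\delta$.
\item[{\em (iii)}] If $\sigma>0$, $v\geq0$ and $Dv\leq\hk(\sigma)v$, then $v=0$.
\item[{\em (iv)}] If $-\delta<\sigma<0$, then there is $v>0$ with $Dv<\hk(\sigma)v$.
\end{enumerate}
\end{Lem}
\begin{proof}
For $-\delta<\sigma'<0$, the cone ${\cal C}(\lambda+\sigma')$ contains a vector $v$ whose support
is exactly $J\cup J_+$. This gives (i). The rows in $P$ give
$Dv_J\leq\hk(\sigma')v_J<\hk(\sigma)v_J$ for $\sigma<\sigma'$, which proves (iv).
For (ii), take $v^+\in{\cal C}(\lambda+2\delta)$ with support $J_+$.
In (iii), we may assume that $\sigma\leq\delta$. Extend $v$ by zero. By (i) and (ii), we have
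$v+Cv^+\in{\cal C}(\lambda+\sigma)$ for large $C$. The definition of $J$ then forces $v=0$.
\end{proof}

\begin{Def}
A {\em plan} is a triple $y=(z,s,f)$ of nonnegative locally integrable functions on $\R$, with
values in $\R^J$, $\R^P$ and $\R^P$, such that
\begin{equation}\label{plan}
Dz+s=f+\kappa*z\quad\mbox{a.e. in }\R.
\end{equation}
We call $z$, $s$ and $f$ the activity, the slack and the supply. A plan is {\em weak} if it
vanishes for $t<0$ and $\int e^{\delta t}|f|\,dt\leq1$. It is {\em strong} if it vanishes for
$t<0$, $|z(t)|\leq e^{\delta t}$, and $f(t)\leq e^{-\lambda t}1_{[0,\tau)}(t)\one$.
\end{Def}

The slack is determined by $z$ and $f$. A fixed positive multiple of every strong plan is weak.
The plans form a convex cone that is invariant under translations in time. We can also
{\em stop} a plan at a time $r$, by replacing $z$ and $f$ with zero after $r$. This does not
change the plan before $r$, and the new slack after $r$ is the convolution of $\kappa$ with the
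new activity.

\begin{Pro}\label{reduce}
There is $\varepsilon>0$ for which the following statements hold.
\begin{enumerate}
\item[{\em (i)}] If $z$ is a feasible solution, then $\varepsilon e^{-\lambda t}z_J(t)$ is the
activity of a weak plan.
\item[{\em (ii)}] If $\tilde z$ is the activity of a strong plan, then some feasible solution
$z$ satisfies $z_J(t)=\varepsilon e^{\lambda t}\tilde z(t)$.
\item[{\em (iii)}] Every weak plan satisfies $\int e^{-\delta t}(|z|+|s|)\,dt\lesssim1$.
\end{enumerate}
\end{Pro}
\begin{proof}
For (i), take $f=\varepsilon e^{-\lambda t}(c_P+K_{PJ_-}*z_{J_-})$ on $[0,\infty)$ and apply
Lemma~\ref{laplace} with $\mu=\lambda-\delta$.

For (ii), let $\mu=\lambda+\delta$ and put
$z(t)=\varepsilon(e^{\lambda t}\tilde z(t)+Ce^{\mu t}v^+)$ for $t\geq0$. Consider the
contributions of the two terms to $\varepsilon^{-1}(Bz-K*z)$. The first contributes at most
$1_{[0,\tau)}$ on $P$, at most a constant times $e^{\mu t}$ on $P_+$, and at most zero on the other
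goods. By (\ref{tail}), the second contributes at most $-Ce^{\mu t}(\hK(\mu)-B)v^+$ plus a
constant times $C1_{[0,\tau)}\one$. Thus $z$ is feasible if we first take $C$ large and then
$\varepsilon$ small.

For (iii), repeat the proof of Lemma~\ref{laplace}, using Lemma~\ref{crit}(iii) and
$s\leq f+\kappa*z$.
\end{proof}

\section{Sustainable Levels}

Let ${\cal N}$ be the kernel over $\F$ of the matrix $[D-\hk(\sigma),\ I]$. Its vectors are
written as $v=(v_z,v_s)$. Put $\epsilon_k=1$ for $k\leq0$ and $\epsilon_k=(-1)^k$ for $k\geq0$.
These are the signs of the iterated integrals and of the derivatives of a decaying exponential.
We call a germ with leading term $\gamma\sigma^k$ {\em proper} if $\epsilon_k\gamma>0$. The sum of
two proper germs is proper, and its order is the smaller of their orders.

\begin{Lem}\label{formal}
There are integers $g_i$ and vectors $v=(v_z,v_s)$ and $w=(w_z,w_s)$ with proper entries such that
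\[
v\in{\cal N},\quad w_z=(D-\hk(-\sigma))^{\top}w_s,\quad\ord v_i=-g_i,\quad\ord w_i=g_i+1 .
\]
\end{Lem}
\begin{proof}
Let ${\cal P}$ be the set of vectors in ${\cal N}$ whose entries are all proper. By
Lemma~\ref{crit}(iv) and Lemma~\ref{gen}, applied with $-\sigma$ in place of $\sigma$, some
analytic vector in ${\cal N}$ is positive for small $\sigma<0$. It belongs to ${\cal P}$.

By Lemma~\ref{crit}(iii), Gordan's theorem and Lemma~\ref{gen}, some analytic vector
$\pi\in{\cal N}^{\perp}$ is positive for small $\sigma>0$. Let $v\in{\cal P}$. In the identity
$\sum_i\pi_iv_i=0$, the terms with $\ord v_i\leq0$ are positive for small $\sigma>0$, and the other
terms are $O(\sigma)$. Hence all terms are $O(\sigma)$, and the orders are bounded below on ${\cal P}$.
Since ${\cal P}$ is closed under addition, some $v\in{\cal P}$ minimizes all the orders
$k_i=\ord v_i$ simultaneously. Put $g_i=-k_i$ and $\Delta=\operatorname{diag}(\sigma^{k_i})$.

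For a subspace ${\cal U}$ over $\F$, let ${\cal U}_0$ be the real space of values at $0$ of its
analytic vectors. Then $\dim{\cal U}_0\geq\dim_{\F}{\cal U}$. Indeed, choose a maximal minor of least
order in a basis matrix, and change the basis so that this submatrix is the identity; by Cramer's
rule the new basis is analytic. The spaces ${\cal U}_0$ and $({\cal U}^{\perp})_0$ are orthogonal,
so they are orthogonal complements. We apply this to ${\cal U}=\Delta^{-1}{\cal N}$.

Suppose that an analytic $x\in{\cal U}$ has $x(0)\neq0$ and $\epsilon_{k_i-1}x_i(0)\geq0$ for all $i$.
For large $C$, the vector $\sigma^{-1}\Delta x+Cv$ belongs to ${\cal P}$, and its $i$th entry has order
$k_i-1$ whenever $x_i(0)\neq0$. This contradicts minimality. By Stiemke's theorem of the
alternative, there is therefore an analytic $x^*\in{\cal U}^{\perp}$ with $\epsilon_{k_i-1}x^*_i(0)>0$
for all $i$. The vector $w^0=\Delta^{-1}x^*$ lies in ${\cal N}^{\perp}$, which means that
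$w^0_z=(D-\hk(\sigma))^{\top}w^0_s$. Put $w(\sigma)=-\sigma w^0(-\sigma)$. Its $i$th entry has order
$1-k_i$ and leading sign $(-1)^{k_i-1}\epsilon_{k_i-1}=\epsilon_{1-k_i}$.
\end{proof}

Choose $\eta\in(0,\delta]$ such that $v$ and $w$ are holomorphic in a neighborhood of
$\{0<|\sigma|\leq\eta\}$. For an entry $\xi$ of $v$ or $w$ and for $T\geq2/\eta$, we define
\[
\xi_T(t)=\frac{1}{2\pi\mathrm{i}}\oint_{|\sigma|=\eta}\frac{\xi(\sigma)e^{\sigma t}}{\sigma+1/T}\,d\sigma,
\quad\mbox{so that }|\xi_T(t)|\lesssim e^{\eta|t|}\mbox{ on }\R .
\]

\begin{Lem}\label{time}
There is $t_0\geq0$ such that, for all large $T$ and each of these entries $\xi$, we have
$\xi_T(t)>0$ for $t\geq t_0$ and $\xi_T(t)\asymp T^{-\ord\xi}$ for $T/8\leq t\leq4T$.
\end{Lem}
\begin{proof}
Write $\xi=\xi^++\sum_{n\geq1}\gamma_n\sigma^{-n}$, where $\xi^+$ is analytic and the sum is finite.
Let $E_0(t)=e^{-t/T}$ and $E_n(t)=\int_0^tE_{n-1}$. The residue theorem gives
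$\xi_T=\xi^+(-1/T)E_0+\sum_n\gamma_nE_n$. If $\ord\xi\geq0$, the claim follows because $\xi$ is
proper. Suppose that $\ord\xi<0$. For $t>0$ and $n\geq1$, the function
$t^{-n}E_n(t)=\int_0^1(1-u)^{n-1}e^{-tu/T}du/(n-1)!$ is nonincreasing. Hence
$E_{n-1}(t)\leq nE_n(t)/t$. The term with $n=-\ord\xi$, whose coefficient is positive, therefore
dominates the others for large $t$, uniformly in $T$. Finally, $E_n(t)\asymp t^n$ on $[0,4T]$.
\end{proof}

For $j\in J$, the symbol $g_j$ will denote the integer attached to the $j$th entry of $v_z$.

\begin{Pro}\label{level}
For all large $T$, the following statements hold.
\begin{enumerate}
\item[{\em (i)}] There is a strong plan whose activity $z^{(T)}$ satisfies
$z^{(T)}_j(t)\asymp T^{g_j}$ for $T/8\leq t\leq3T$ and $j\in J$.
\item[{\em (ii)}] Every weak plan satisfies $\int_{T/8}^{3T}z_j\,dt\lesssim T^{g_j+1}$ for $j\in J$.
\end{enumerate}
\end{Pro}
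\begin{proof}
Since $v\in{\cal N}$, we have $D(v_z)_T+(v_s)_T=\kappa*(v_z)_T$ on $\R$. Put $z(t)=(v_z)_T(t+t_0)$
for $t\geq0$, and $z(t)=0$ for $t<0$. For $t\geq0$, Lemma~\ref{time} and (\ref{tail}) give
\[
Dz(t)-(\kappa*z)(t)\lesssim\int_{(t,\infty)}e^{\eta(u-t)}\kappa(du)\one
\lesssim e^{-\lambda t}1_{[0,\tau)}(t)\one .
\]
A fixed small multiple of $z$ proves (i).

For (ii), stop the plan at $3T$ and put $(\pi_z,\pi_s)=w_T$. By Lemma~\ref{formal},
$\pi_z(t)=D^{\top}\pi_s(t)-\int\kappa(du)^{\top}\pi_s(t+u)$. From (\ref{plan}) and Fubini's theorem,
\[
\int_0^{\infty}(\pi_z^{\top}z+\pi_s^{\top}s)\,dt=\int_0^{\infty}\pi_s^{\top}f\,dt\lesssim1 ,
\]
where all integrals converge absolutely because $\eta\leq\delta$. The part of the left side over
$[0,t_0]$ is bounded in absolute value by Proposition~\ref{reduce}(iii). After $t_0$ all terms are
nonnegative, and $(\pi_z)_j\asymp T^{-g_j-1}$ on $[T/8,3T]$.
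\end{proof}

The plan $z^{(T)}$ acts as a store of goods that can be released at any desired times. To make
this precise, we put
\[
n_i=\max\{g_j:\kappa_{ij}\neq0\}\quad\mbox{for }i\in P .
\]
Fix $u_0\in(0,1/2]$ such that $\kappa_{ij}([u_0,1/u_0])>0$ whenever $\kappa_{ij}\neq0$. For a function
$z$, we write $\bar z(t)=\int_{t-u_0}^tz(r)\,dr$.

\begin{Pro}\label{store}
Let $T$ be large. Suppose that the activity $z$ and the supply $f$ of a plan vanish outside
$[T/2,T]$, and that $\int f_i\,dt\leq T^{n_i}$ for $i\in P$. Then $\int z_j\,dt\lesssim T^{g_j+1}$
for $j\in J$, and there is a strong plan with activity $z'\gtrsim\bar z$.
\end{Pro}
\begin{proof}
Let $\varphi=\sum_iT^{-n_i}f_i$ and $\psi(t)=\int_t^{\infty}\varphi$. The function $\psi$ is
nonincreasing, and $0\leq\psi\leq p$. We have
\begin{align*}
\bigl(\kappa*(\psi z^{(T)})-D\psi z^{(T)}\bigr)(t)
&=\psi(t)\bigl(\kappa*z^{(T)}-Dz^{(T)}\bigr)(t)\\
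&\quad+\int(\psi(t-u)-\psi(t))\,\kappa(du)z^{(T)}(t-u).
\end{align*}
The last integral is nonnegative. For $T/2\leq t\leq T+u_0$, the values $u\in[u_0,1/u_0]$ contribute
at least a positive constant times $T^{n_i}\bar\varphi(t)\geq\bar f_i(t)$ to its $i$th entry. For the
other $t$, we have $\bar f(t)=0$. Since $D\bar z\leq\bar f+\kappa*\bar z$, the function
$z''=\psi z^{(T)}+\varepsilon\bar z$ satisfies
\[
Dz''\leq pe^{-\lambda t}1_{[0,\tau)}\one+\kappa*z''
\]
for a fixed small $\varepsilon>0$. Thus a fixed multiple of $z''$ is the activity of a weak plan, and
Proposition~\ref{level}(ii) gives $u_0\int z_j=\int\bar z_j\lesssim T^{g_j+1}$. In particular, $\bar z$
is bounded by a power of $T$. As it vanishes before $T/2$, we get $|z''(t)|\lesssim e^{\delta t}$.
Hence a fixed multiple of $z''$ is the activity of a strong plan.
\end{proof}

\begin{Lem}\label{resolvent}
There is a constant $\Gamma\geq1$ with the following property. If $T$ is large, $x\in\R^J_+$ and
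$((D-\hk(\Gamma/T))x)_i\leq T^{n_i}$ for $i\in P$, then $x_j\lesssim T^{g_j+1}$ for $j\in J$.
\end{Lem}
\begin{proof}
Put $\omega=\Gamma/T$ and $R=\max_jx_jT^{-g_j-1}$. On $[T/2,T]$, take
\[
z(t)=\omega e^{\omega(t-T)}x,\qquad
f_i(t)=\omega e^{\omega(t-T)}T^{n_i}+\omega e^{-\Gamma/2}\sum_j\kappa_{ij}((t-T/2,\infty))x_j ,
\]
and let both functions vanish elsewhere. They define a plan, with $\int z=(1-e^{-\Gamma/2})x$ and
$\int f_i\leq C(1+\Gamma e^{-\Gamma/2}R)T^{n_i}$. After scaling, Proposition~\ref{store} yields
$(1-e^{-\Gamma/2})R\leq C'(1+\Gamma e^{-\Gamma/2}R)$, where $C'$ does not depend on $\Gamma$. For a
sufficiently large $\Gamma$, this bounds $R$.
\end{proof}

\section{Perturbed Problems}

Proposition~\ref{store} suggests replacing the early history by a limited external supply. For a
large parameter $S$, let ${\cal Y}_S$ be the convex set of plans such that
\[
\int_{\R}e^{-t/(2S)}|z|\,dt<\infty\quad\mbox{and}\quad
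\int_{\R}e^{-t/(2S)}f_i\,dt\leq S^{n_i}\mbox{ for }i\in P .
\]
For each coordinate $y_i$ of $y=(z,s,f)$ and for $1\leq L\leq S$, we consider the problem
\[
H_i(L)=\sup_{y\in{\cal Y}_S}\frac1L\int_{-L}^0y_i(t)\,dt .
\]
We also append one budget coordinate $b_i$ for each $i\in P$, with $H_{b_i}(L)=S^{n_i}$. This defines
a vector $H(L)=(H_z,H_s,H_f,H_b)$ with $m=|J|+3|P|$ entries, which also depends on $S$. Let
\[
N(\sigma)=\{x\in\R^m:(D-\hk(\sigma))x_z+x_s=x_f,\ \ x_f+\sigma x_b=0\}.
\]

\begin{Pro}\label{facts}
The entries of $H(L)$ are finite and positive. For all large $S$, the following statements hold with
constants independent of $S$ and $L$.
\begin{enumerate}
\item[{\em (i)}] There are integers $h_i^0$, independent of $S$, with $H_i(S)\asymp S^{h_i^0}$.
\item[{\em (ii)}] If $L\leq L'$, then $H(L')\leq2H(L)$ and $LH(L)\leq L'H(L')$.
\item[{\em (iii)}] If $L\geq1/\delta$, then there is $Y\in N(-1/L)$ with $Y_i\asymp H_i(L)$ for all $i$.
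\item[{\em (iv)}] There is $\Pi\in N(1/L)^{\perp}$ with $\Pi_i\asymp1/H_i(L)$ for all $i$.
\end{enumerate}
\end{Pro}
\begin{proof}
The whole supply can be spent at a constant rate on $[-L,0]$, together with a small positive activity.
This shows that $H(L)>0$ and $H_f(L)\asymp H_b(L)/L$.

To prove (i), consider for $\sigma>0$ the set
\[
Q(\sigma)=\{(x_z,x_s,x_f)\geq0:(D-\hk(\sigma))x_z+x_s=x_f,\ (x_f)_i\leq\sigma^{-n_i}\mbox{ for }i\in P\}.
\]
It is a polytope by Lemma~\ref{crit}(iii), and it contains a positive vector. By Cramer's rule, its
vertices are given for small $\sigma>0$ by finitely many vectors over $\F$. Hence
$\max_{Q(\sigma)}x_i\asymp\sigma^{-h_i^0-1}$ for some integer $h_i^0$. For $y\in{\cal Y}_S$, the
vector $\int e^{-t/(2S)}y\,dt$ lies in a fixed multiple of $Q(1/(2S))$. Thus $H$ is finite and
$H_i(S)\lesssim S^{h_i^0}$. Conversely, for $x\in Q(1/S)$, the plan $e^{t/S}x/(2S)$, stopped at $0$,
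belongs to ${\cal Y}_S$. This gives the reverse inequality. The budget coordinates satisfy (i) by definition.

If $y\in{\cal Y}_S$, then $e^{-r/(2S)}y(\cdot+r)\in{\cal Y}_S$. Therefore
\begin{equation}\label{shift}
\int_{r-L}^ry_i\,dt\leq e^{r/(2S)}LH_i(L)\quad\mbox{for all }r\in\R .
\end{equation}
Covering $[-L',0]$ by $\lceil L'/L\rceil$ such intervals with $r\leq0$ gives the first inequality in (ii).
The second is immediate.

For (iii) and (iv), let $\sigma=1/L$. By averaging almost optimal plans and stopping at $0$, we
obtain a plan $y=(z,s,f)\in{\cal Y}_S$ such that
\begin{equation}\label{near}
\sigma\int_{-L}^0y_i\,dt\geq\frac{H_i(L)}{2m}\quad\mbox{for every coordinate of }y .
\end{equation}

To prove (iii), put $(Y_z,Y_s,Y_f)=\sigma\int_{\R}e^{\sigma t}y\,dt$ and $Y_b=LY_f$. By (\ref{shift}) and
(\ref{near}), the part of the integral over $t\leq0$ is comparable to $(H_z,H_s,H_f)$. Only the slack
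survives for $t>0$. Since $\sigma\leq\delta$, its contribution is
\[
\sigma\int_0^{\infty}e^{\sigma t}s_i\,dt\leq\sigma\sum_j\hk_{ij}(-\delta)\int_{-\infty}^0e^{\delta t}z_j\,dt
\lesssim\sigma\sum_{j:\,\kappa_{ij}\neq0}H_{z_j}(1).
\]
If an arbitrary plan in ${\cal Y}_S$ is stopped at a time $r\in[-1,0]$, then it satisfies
\[
\int_r^{r+1/u_0}s_i\,dt\geq\kappa_{ij}([u_0,1/u_0])\int_{r-u_0}^rz_j\,dt .
\]
Together with (\ref{shift}), this gives $H_{z_j}(1)\lesssim H_{s_i}(1)\leq LH_{s_i}(L)$ whenever
$\kappa_{ij}\neq0$. The contribution of $t>0$ is thus at most a constant times $H_{s_i}(L)$. We conclude that
$Y\asymp H(L)$, and (\ref{plan}) shows that $Y\in N(-\sigma)$.

To prove (iv), we first claim that
\begin{equation}\label{claim}
x\in N(\sigma)\mbox{ and }x\geq-H(L)\quad\mbox{imply}\quad x\lesssim H(L).
\end{equation}
For $x_f$ and $x_b$, this follows from $x_f=-\sigma x_b$ and $H_f\asymp\sigma H_b$. Next, consider
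\[
y^{\sharp}(t)=\sigma\int_{-L}^{\infty}e^{-\sigma r}y(t+r)\,dr .
\]
Since $\sigma\geq1/S$, we have $y^{\sharp}\in2e\,{\cal Y}_S$. By (\ref{near}),
$2my_i^{\sharp}(t)\geq e^{\sigma t}H_i(L)$ for $t\leq0$. The function
$2my^{\sharp}(t)+e^{\sigma t}(x_z,x_s,x_f)$ therefore solves (\ref{plan}) and is nonnegative for $t\leq0$.
Stopping it at $0$ gives a plan. This plan lies in a fixed multiple of ${\cal Y}_S$, because
$(x_f)_i\leq\sigma S^{n_i}$. Its average over $[-L,0]$ is at least $(1-e^{-1})(x_z,x_s,x_f)$, and
(\ref{claim}) follows.

By (\ref{claim}) and finite-dimensional linear programming duality, for each $i$ there is
$\zeta^{i}\geq0$ with $e_i+\zeta^i\in N(\sigma)^{\perp}$ and $H(L)^{\top}\zeta^i\lesssim H_i(L)$, where
$e_i$ is the $i$th unit vector. The vector $\Pi=\sum_i(e_i+\zeta^i)/H_i(L)$ satisfies
$\Pi_i\geq1/H_i(L)$ and $H(L)^{\top}\Pi\lesssim1$, as required.
\end{proof}

\section{Dyadic Exponents}

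The four statements of Proposition~\ref{facts} determine $H$ up to constant factors. The opposite
signs of $1/L$ in (iii) and (iv) are essential here.

\begin{Pro}\label{dyadic}
There is a continuous function $h:[0,1]\to\R^m$ with finitely many affine pieces such that
\[
H_i(S^{\theta})\asymp S^{h_i(\theta)}\quad\mbox{for all large $S$, uniformly in }\theta\in[0,1].
\]
The slopes of each $h_i$ are $0$ or $-1$. The breakpoints of $h$ and the numbers $h_i(0)$ are dyadic
rational numbers.
\end{Pro}
\begin{proof}
Let ${\cal V}$ and ${\cal W}$ be the finite sets of generators given by Lemma~\ref{gen} for
$N(-\sigma)$ and $N(\sigma)^{\perp}$, respectively. Their nonzero entries have positive leading
coefficients. For $v\in{\cal V}$ and $w\in{\cal W}$, we write $k_j=\ord v_j$ and $l_j=\ord w_j$. Note that
\begin{equation}\label{flip}
v(-\sigma)\in N(\sigma)\quad\mbox{and}\quad w(-\sigma)\in N(-\sigma)^{\perp}\quad\mbox{for small }\sigma>0 .
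\end{equation}

{\em Step 1: a limit function.}
By Proposition~\ref{facts}(i) and (ii) and a diagonal argument, the functions
$\theta\mapsto\log_SH_i(S^{\theta})$ converge uniformly along some sequence $S\to\infty$. The limit $h$
satisfies $h(1)=h^0$, each $h_i$ is nonincreasing, and each $h_i(\theta)+\theta$ is nondecreasing.

We call $(v,w)\in{\cal V}\times{\cal W}$ a {\em witness} for $i$ at $\theta$ if $v_i\neq0$, $w_i\neq0$ and
\begin{align}
h_j(\theta)-h_i(\theta)&\geq(k_i-k_j)\theta\quad\mbox{whenever }v_j\neq0,\label{wv}\\
h_j(\theta)-h_i(\theta)&\leq(l_j-l_i)\theta\quad\mbox{whenever }w_j\neq0.\label{ww}
\end{align}
Every $i$ has a witness at every $\theta\in(0,1]$. Indeed, let $\sigma=1/L=S^{-\theta}$, and write the
vector $Y$ of Proposition~\ref{facts} as a nonnegative combination of the vectors $v(\sigma)$. Some term
contributes at least a fixed fraction of $Y_i$. For that term,
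$v_j(\sigma)/v_i(\sigma)\lesssim H_j(L)/H_i(L)$ for all $j$. One $v$ occurs infinitely often along the
sequence, and taking logarithms gives (\ref{wv}). The same argument for $\Pi$ gives (\ref{ww}).

{\em Step 2: every coordinate has a partner.}
Let $(v,w)$ be a witness for $i$ at $\theta>0$. By (\ref{flip}), we have $\sum_jv_j(-\sigma)w_j(\sigma)=0$.
A nonzero term has order $k_j+l_j$ and leading sign $(-1)^{k_j}$. By (\ref{wv}) and (\ref{ww}), the $i$th
term has the least order. Hence some term $j$ has the same order and the opposite sign. For this $j$,
\[
h_j(\theta)-h_i(\theta)=k\theta,\quad\mbox{where $k=k_i-k_j$ is odd.}
\]
The derivative of a Lipschitz function vanishes a.e. on its zero set. Apart from a null set of $\theta$,
we thus have $h_j'-h_i'=k$. Since both derivatives lie in $[-1,0]$, it follows that $k=\pm1$. Therefore,
for almost every $\theta$, every $i$ has a {\em partner} $j$ such that one of the following holds at $\theta$:
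\begin{enumerate}
\item[(a)] $h_i'=-1$, $h_j'=0$ and $h_j=h_i+\theta$;
\item[(b)] $h_i'=0$, $h_j'=-1$ and $h_j=h_i-\theta$.
\end{enumerate}

{\em Step 3: there are finitely many pieces.}
Fix $\theta_0\in(0,1]$ and one side of $\theta_0$. We show that each $h_i$ is affine on a one-sided
neighborhood, treating the indices in decreasing order of $h_i(\theta_0)$. Take a one-sided neighborhood
$U$ on which all $h_j$ with $h_j(\theta_0)>h_i(\theta_0)$ are affine. Shrink $U$ so that the equality
$h_j=h_i+\theta$ at any point of $U$ implies the same equality at $\theta_0$. If (a) holds at some
$\theta\in U\setminus\{\theta_0\}$, then $h_j$ is constant on $U$, so
$h_i(\theta)+\theta=h_i(\theta_0)+\theta_0$. By monotonicity, $h_i$ is affine between $\theta$ and
$\theta_0$. Otherwise, (b) holds a.e. in $U$, and $h_i$ is constant there.

Near $\theta_0=0$, take a small $\theta>0$ at which $i$ has a partner $j$. Then
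$|h_i(0)-h_j(0)|\leq2\theta$, which forces $h_i(0)=h_j(0)$ if $\theta$ is small enough. The numbers
$h_i(\theta)$ and $h_j(\theta)$ lie in $[h_i(0)-\theta,h_i(0)]$ and differ by $\theta$. So $h_i(\theta)$
is an endpoint of that interval, and $h_i$ is affine on $[0,\theta]$ by monotonicity. By compactness, $h$ has
finitely many affine pieces.

{\em Step 4: the breakpoints are dyadic.}
On each piece, $h_i(\theta)=\beta_i-\iota_i\theta$ with $\iota_i\in\{0,1\}$. By Step 2, each $i$ has a
partner $j$ with $\beta_j=\beta_i$ and $\iota_j=1-\iota_i$. On the piece containing $1$, the $\beta_i$
are integers. Let $\theta_0$ be a breakpoint, with data $(\beta,\iota)$ on its right and
$(\beta',\iota')$ on its left, and suppose that $\beta$ is dyadic. Put $d=\iota'-\iota$, so that
$\beta'=\beta+\theta_0d$ by continuity. Choose $i$ with $d_i\neq0$, and let $j$ be its partner on the left
piece. Since $\iota_j'=1-\iota_i'$, we have $d_j\in\{0,-d_i\}$. The equality $\beta_i'=\beta_j'$ now gives
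\[
\theta_0=\frac{\beta_j-\beta_i}{d_i-d_j}\quad\mbox{with }|d_i-d_j|\in\{1,2\}.
\]
Thus $\theta_0$ and $\beta'$ are dyadic. By induction, so are all the breakpoints and $h(0)$.

{\em Step 5: comparison with bounded constants.}
On each piece, the set where a given pair is a witness for $i$ is a closed interval or is empty. We can
therefore divide $[0,1]$ into finitely many intervals $[\theta^-,\theta^+]$ on each of which $h$ is affine
and every $i$ has one fixed witness. Now let $S$ be any large number, and put
\[
r_i(L)=H_i(L)S^{-h_i(\theta)}\quad\mbox{for }L=S^{\theta}.
\]
We know that $r_i(S)\asymp1$. Writing $L^{\pm}=S^{\theta^{\pm}}$, it suffices to prove that
$r(L^+)\asymp\one$ implies $r(L)\asymp\one$ on $[L^-,L^+]$. Let ${\cal D}$ be the set of indices with
slope $-1$ on the interval. Proposition~\ref{facts}(ii) gives half of the required bounds:
\begin{equation}\label{half}
r_i(L)\lesssim1\mbox{ for }i\in{\cal D}\quad\mbox{and}\quad r_i(L)\gtrsim1\mbox{ for }i\notin{\cal D}.
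\end{equation}
Let $\Lambda$ be a large constant, let $\Lambda L^-\leq L=S^\theta\leq L^+/\Lambda$, and put $\sigma=1/L$.
The constants $C$ below do not depend on $\Lambda$.

Take $i\notin{\cal D}$, with witness $(v,w)$. By (\ref{flip}), $w(-\sigma)^{\top}Y=0$. The $j$th term has sign
$(-1)^{l_j}$ and size comparable to $\sigma^{l_j}H_j(L)$. Dropping the other terms that have the same sign
as the $i$th term, we obtain
\[
r_i(L)\leq C\sum_{j:\,w_j\neq0,\ l_j-l_i\ \mathrm{odd}}
S^{\,h_j(\theta)-h_i(\theta)-(l_j-l_i)\theta}\,r_j(L).
\]
By (\ref{ww}), each exponent is a nonpositive affine function on $[\theta^-,\theta^+]$. If $j\notin{\cal D}$,
its slope is an odd integer. Since $\theta$ is at distance at least $\log_S\Lambda$ from both endpoints,
the corresponding power of $S$ is at most $1/\Lambda$. Hence
\[
\max_{i\notin{\cal D}}r_i(L)\leq C\max_{j\in{\cal D}}r_j(L)+\frac{C}{\Lambda}\max_{j\notin{\cal D}}r_j(L).
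\]
For $i\in{\cal D}$, we use instead the identity $v(-\sigma)^{\top}\Pi=0$, which gives
\[
\frac{1}{r_i(L)}\leq C\sum_{j:\,v_j\neq0,\ k_j-k_i\ \mathrm{odd}}
\frac{S^{\,h_i(\theta)-h_j(\theta)+(k_i-k_j)\theta}}{r_j(L)} .
\]
These exponents are nonpositive by (\ref{wv}), and they have odd slopes for $j\in{\cal D}$. Hence
\[
\max_{i\in{\cal D}}\frac{1}{r_i(L)}\leq C\max_{j\notin{\cal D}}\frac{1}{r_j(L)}
+\frac{C}{\Lambda}\max_{j\in{\cal D}}\frac{1}{r_j(L)}.
\]
Fix $\Lambda\geq2C$. With (\ref{half}), these inequalities give $r(L)\asymp\one$ on
$[\Lambda L^-,L^+/\Lambda]$, which is nonempty for large $S$. Proposition~\ref{facts}(ii) extends the estimate
to $[L^-,L^+]$ at the cost of a factor depending on $\Lambda$.
\end{proof}

\section{Growth Theorem}

\begin{Thm}\label{growth}
{\em (Growth Theorem)}
Suppose that $a$, $B$, $K$ and $c$ satisfy the assumptions of Section~2, and that $\lambda>0$. Then
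there is a dyadic rational number $\alpha$, depending only on $B$, $K$ and the support of $a$, such that
\[
M(T)\asymp M_1(T)\asymp T^{\alpha}e^{\lambda T}\quad\mbox{for all large }T .
\]
\end{Thm}
\begin{proof}
Put $\alpha_j=h_{z_j}(0)$ for $j\in J$, and $\alpha=\max\{\alpha_j:j\in J,\ a_j>0\}$. Let $S=T/(2\Gamma)$,
with $\Gamma$ from Lemma~\ref{resolvent}. By Proposition~\ref{dyadic}, $H_{z_j}(1)\asymp T^{\alpha_j}$.

Let $\chi$ equal $0$ before $T/2$, equal $1$ after $3T/4$, and be affine in between. Given a plan
$(z,s,f)$, put
\[
f^*(t)=\int(\chi(t)-\chi(t-u))\,\kappa(du)z(t-u).
\]
Then $D\chi z\leq\chi f+f^*+\kappa*(\chi z)$. The activity $\chi z$ and the supply $\chi f+f^*$, stopped at
$T$, vanish outside $[T/2,T]$. They form a plan, which we call the {\em window} of the given plan. Note that
$0\leq\chi(t)-\chi(t-u)\leq\min\{1,4u/T\}$.

For the upper bound, consider a weak plan. Separating the cases $t-u\geq T/4$ and $t-u<T/4$, and using
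Propositions~\ref{level}(ii) and \ref{reduce}(iii), we obtain
\begin{align*}
\int_{T/2}^Tf_i^*\,dt&\leq\sum_j\left[\frac4T\int u\,\kappa_{ij}(du)\int_{T/4}^Tz_j\,dt
+\kappa_{ij}((T/4,\infty))\int_0^{T/4}z_j\,dt\right]\\
&\lesssim T^{n_i}+e^{-\delta T/4}.
\end{align*}
Also $\int\chi|f|\,dt\leq e^{-\delta T/2}$. Thus the window, translated so that the time $T$ becomes $0$,
lies in a fixed multiple of ${\cal Y}_S$. It follows that $\int_{T-1}^Tz_j\,dt\lesssim T^{\alpha_j}$.
By Proposition~\ref{reduce}(i), every feasible solution $z$ of (\ref{clp}) satisfies
\[
\int_{T-1}^Tz_j\,dt\lesssim T^{\alpha_j}e^{\lambda T}\quad\mbox{for $j\in J$ and all large $T$.}
\]
We sum this over unit intervals covering $[T/2,T]$. By Lemma~\ref{laplace}, the interval $[0,T/2]$
contributes $O(e^{(\lambda+\delta)T/2})$ to the objective, and the activities in $J_-$ contribute
$O(e^{(\lambda-\delta)T})$. Hence $M_1(T)\leq M(T)\lesssim T^{\alpha}e^{\lambda T}$.

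For the lower bound, choose $j\in J$ with $a_j>0$ and $\alpha_j=\alpha$. There is a plan in ${\cal Y}_S$
with $\int_{-1}^0z_j\,dt\gtrsim T^{\alpha}$. After a translation by $1/2$ and a scaling, if necessary, we may
assume that $\int_{-1}^{-1/2}z_j\,dt\gtrsim T^{\alpha}$. Since $1/(2S)=\Gamma/T$, Lemma~\ref{resolvent} applies to a
fixed multiple of $\int e^{-t/(2S)}z\,dt$. It gives $\int_{-\infty}^0z_l\,dt\lesssim T^{g_l+1}$ for all $l\in J$.
Translate this plan so that the time $0$ becomes $T$. The supply of its window satisfies
\[
\int_{T/2}^T(\chi f_i+f_i^*)\,dt\leq S^{n_i}+\frac4T\sum_l\int u\,\kappa_{il}(du)\int_{-\infty}^Tz_l\,dt
\lesssim T^{n_i}.
\]
Since $u_0\leq1/2$, Proposition~\ref{store} gives a strong plan whose activity $z'$ satisfies
\[
\int_{T-1}^Tz_j'\,dt\gtrsim u_0\int_{T-1}^{T-1/2}z_j\,dt\gtrsim T^{\alpha}.
\]
Proposition~\ref{reduce}(ii) now shows that $M_1(T)\gtrsim T^{\alpha}e^{\lambda T}$.
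\end{proof}

A fractional power can be achieved only by adapting the solution to the horizon.

\begin{Cor}
In Theorem~\ref{growth}, the integer $g=\max\{g_j:j\in J,\ a_j>0\}$ satisfies $g\leq\alpha\leq g+1$.
If $\alpha$ is not an integer, then every fixed feasible solution $z$ satisfies
$\liminf_{T\to\infty}M(T)^{-1}\int_0^Ta^{\top}z\,dt=0$.
\end{Cor}
\begin{proof}
The bounds on $\alpha$ follow from Propositions~\ref{reduce} and \ref{level}, since the activities in $J_-$
are negligible. Let $Z(t)=e^{-\lambda t}\int_0^ta^{\top}z$. For $T\leq t\leq2T$, the contributions of $J_-$ and of
$[0,T/2]$ to $Z(t)$ are exponentially small. By Fubini's theorem and Proposition~\ref{level}(ii),
$\int_T^{2T}Z\,dt\lesssim T^{g+1}$. Thus $Z(t)\lesssim t^g$ for some $t\in[T,2T]$, whereas $\alpha>g$.
\end{proof}

\begin{Cor}\label{neumann}
Let $a$ and $B$ be as above, let $G$ be a nonnegative $p\times q$ matrix, and let $c>0$ be a vector.
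Consider von Neumann's model
\[
U_n=\max\{a^{\top}z_n:\ z_0,\ldots,z_n\geq0,\ Bz_0\leq c,\ Bz_{k+1}\leq Gz_k\mbox{ for }0\leq k<n\}.
\]
Suppose that the set of $\gamma>0$ for which some $v\geq0$ satisfies $\gamma Bv\leq Gv$ and $a^{\top}v>0$ is
nonempty, and let $\rho$ be its supremum. Then $U_n\asymp n^{\alpha}\rho^n$ for large $n$, where $\alpha$ is a
dyadic rational number.
\end{Cor}
\begin{proof}
Multiplying $G$ by $\gamma>0$ multiplies $U_n$ by $\gamma^n$ and $\rho$ by $\gamma$, so we may assume that
$\rho>1$. Let $K$ be $G$ times the unit mass at $1$, and let $c(t)=c\,1_{[0,1)}(t)$. Then $\lambda=\log\rho$.
Integrating over the intervals $[k,k+1)$, and conversely using step functions, we see that $U_n=M_1(n+1)$.
\end{proof}

The next theorem shows that there is no further restriction on the exponent.

\begin{Thm}\label{converse}
For every dyadic rational number $\alpha$, there are square matrices $B$ and $G$ with entries in $\{0,1\}$
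and a unit vector $a$ such that the problem with $K(du)=G\,du$ and $c=\one$ satisfies
$M(T)\asymp T^{\alpha}e^T$ for large $T$.
\end{Thm}
\begin{proof}
If $\gamma$ is an odd multiple of $2^{-d}$ with $d\geq1$, put $\nu(\gamma)=2^{-d}$ and
$\gamma^{\pm}=\gamma\pm\nu(\gamma)$; then $\nu(\gamma^{\pm})>\nu(\gamma)$, where we set $\nu=1$ on the
integers. For a positive integer $\gamma$, define only $\gamma^-=\gamma-1$. For a negative integer, define only
$\gamma^+=\gamma+1$. For $\gamma=0$, define neither. Terms with an undefined index are omitted below.

Let ${\cal A}$ be the smallest set that contains $\alpha$ and is closed under these operations. It is
finite. We list its integers first, by increasing absolute value, and then its other elements, by decreasing
$\nu$. Thus $\gamma^{\pm}$ precede $\gamma$. There is one good and one activity for each $\gamma\in{\cal A}$.
Activity $\gamma$ uses one unit of each of the goods $\gamma$ and $\gamma^+$. It produces one unit of $\gamma$
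and of each $\beta$ with $\beta^-=\gamma$. The objective counts only activity $\alpha$. For $\alpha=1/2$, this is
the example in Section~1.

Write a solution as $e^tz(t)$ and the right side of (\ref{clp}) as $e^tx(t)$. With
$F_{\gamma}=\sum_{\beta:\,\beta^+=\gamma}z_{\beta}$, the constraints become
\begin{equation}\label{ode}
x_{\gamma}'=z_{\gamma}+z_{\gamma^-}-x_{\gamma},\quad x_{\gamma}(0)=1,\quad
z_{\gamma}+F_{\gamma}\leq x_{\gamma},\quad z_\gamma\geq0 .
\end{equation}
In particular, $x_{\gamma}'+F_{\gamma}\leq z_{\gamma^-}$.

For the upper bound, we prove by induction along the list that $x_{\gamma}(t)\lesssim(1+t)^{\gamma}$. This is
immediate for integers $\gamma\geq0$. Otherwise, let $\beta=\gamma^+$, $t\geq1$, $L=t^{\nu(\gamma)}/2$ and
$W=[t-L,t]$. Since $\nu(\beta)\geq\nu(\gamma)$, the induction hypothesis gives
\[
\int_Wz_{\gamma}\leq\int_WF_{\beta}\leq x_{\beta}(t-L)+\int_Wz_{\beta^-}\lesssim t^{\beta}=2Lt^{\gamma}
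\quad\mbox{and}\quad\int_Wz_{\gamma^-}\lesssim t^{\gamma}.
\]
From (\ref{ode}), we also have $\int_Wx_{\gamma}\leq\int_W(z_{\gamma}+z_{\gamma^-})+x_{\gamma}(t-L)$. Therefore
\[
x_{\gamma}(t)\leq\frac1L\int_Wx_{\gamma}+\int_Wz_{\gamma^-}\leq Ct^{\gamma}+\frac{x_{\gamma}(t-L)}{L}.
\]
For large $t$, the last term is at most $\frac12(1+t)^{\gamma}\max_{0\leq r\leq t}(1+r)^{-\gamma}x_{\gamma}(r)$,
so it can be absorbed. On bounded intervals, $x_\gamma$ is bounded because $x_\gamma'\leq z_{\gamma^-}$. The
induction is complete, and $M(T)\lesssim T^{\alpha}e^T$.

For the lower bound, let $\varepsilon>0$ be small, and let $\varepsilon_{\gamma}=\varepsilon^k$ if $\gamma$ is the
$k$th element of the list. For large $T$, we define on $[0,T]$
\[
X_{\gamma}(t)=\varepsilon_{\gamma}\cdot\begin{cases}
T^{\gamma}&\mbox{if $\gamma\leq0$ is an integer},\\
t^{\gamma}&\mbox{if $\gamma\geq1$ is an integer},\\
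T^{\gamma}\max\{0,1-(T-t)T^{-\nu(\gamma)}\}&\mbox{otherwise}.
\end{cases}
\]
If $\gamma$ is not an integer, then $X_{\gamma^{\pm}}\geq\varepsilon_{\gamma^{\pm}}T^{\gamma^{\pm}}/2$ on the support of
$X_{\gamma}$. It follows in all cases, whenever the indices are defined, that
\[
X_{\gamma}'\leq\tfrac12X_{\gamma^-}\quad\mbox{and}\quad
X_{\gamma}(t)+\int_0^tX_{\gamma}\leq4\varepsilon X_{\gamma^+}(t).
\]
If $\gamma^-$ is undefined, then $X_\gamma'=0$. Going backwards through the list, we define
$z_{\gamma}=X_{\gamma}-F_{\gamma}-\int_0^tF_{\gamma}$. For small $\varepsilon$, the second inequality shows
inductively that $X_{\gamma}/2\leq z_{\gamma}\leq X_{\gamma}$. The function $\xi_{\gamma}=z_{\gamma}+F_{\gamma}$ satisfies
$\xi_{\gamma}(0)\leq1$ and
\[
\xi_{\gamma}'=X_{\gamma}'-F_{\gamma}\leq z_{\gamma}+z_{\gamma^-}-\xi_{\gamma}.
\]
Hence $\xi_{\gamma}\leq x_{\gamma}$, and (\ref{ode}) holds on $[0,T]$. Since $z_{\alpha}\gtrsim T^{\alpha}$ on
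$[T-1,T]$, we obtain $M(T)\gtrsim T^{\alpha}e^T$.
\end{proof}

\begin{Rem}
For the problem of Bellman and Tyndall, in which $K(du)=G\,du$ and $c\geq0$ is constant, the assumptions
$c>0$ and $\lambda>0$ can be removed.

Define the {\em available} goods recursively: good $i$ is available if $c_i>0$, or if it is produced by an
activity that uses only available goods. By Gronwall's lemma, the activities that use an unavailable good vanish
a.e. Delete these activities and goods. Running the remaining activities successively at small levels makes
$c+G\int_0^1z\,dt$ positive. Thus $M(T)$ lies between the values, at the horizons $T-1$ and $T$, of two
problems with positive vectors $c$.

Now let $c>0$ and $\lambda=0$. For $d=0,1,\ldots$, assign the degree $d_j=d$ to each activity that has no degree
yet and uses a good produced only by activities of degree less than $d$. If any activities receive no degree,
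their indicator vector lies in ${\cal C}(\mu)$ for small $\mu>0$, so $a$ vanishes on them. By induction,
$z_j(t)\lesssim(1+t)^{d_j}$ a.e. for the activities that have a degree. Conversely, set $d_j=q$ for the others.
Every good used by an activity of degree $d\geq1$ is produced by one of degree at least $d-1$, so
$z_j(t)=\varepsilon(\varepsilon t)^{d_j}$ is feasible for small $\varepsilon$. Hence $M(T)\asymp T^{d+1}$ with
$d=\max_{a_j>0}d_j$.

Consequently, for all constant nonnegative data such that $B$ has no zero column, either $M$ vanishes
identically or (\ref{main}) holds for some $\lambda\geq0$ and some dyadic rational number $\alpha$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{akw} F. Ardila, C. Klivans and L. Williams, The positive Bergman complex of an oriented matroid,
{\em European J. Combin.} 27 (2006), 577--591.

\bibitem{bt} B. K. Beare and A. A. Toda, Reducible Markov modulation, pole order, and tail behavior in random
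growth models, arXiv:2405.13556.

\bibitem{bel} R. Bellman, {\em Dynamic Programming}, Princeton University Press, 1957.

\bibitem{bon} I. Bondarenko, Dynamics of piecewise linear maps and sets of nonnegative matrices,
{\em Linear Algebra Appl.} 431 (2009), 495--510.

\bibitem{fs} S. Friedland and H. Schneider, The growth of powers of a nonnegative matrix,
{\em SIAM J. Algebraic Discrete Methods} 1 (1980), 185--200.

\bibitem{jer} R. G. Jeroslow, Asymptotic linear programming, {\em Oper. Res.} 21 (1973), 1128--1141.

\bibitem{kmt} J. G. Kemeny, O. Morgenstern and G. L. Thompson, A generalization of the von Neumann model of an
expanding economy, {\em Econometrica} 24 (1956), 115--135.

\bibitem{lev} N. Levinson, A class of continuous linear programming problems,
{\em J. Math. Anal. Appl.} 16 (1966), 73--83.

\bibitem{neu} J. von Neumann, A model of general economic equilibrium,
{\em Rev. Econom. Stud.} 13 (1945), 1--9.

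\bibitem{pj} V. Yu. Protasov and R. M. Jungers, Resonance and marginal instability of switching systems,
{\em Nonlinear Anal. Hybrid Syst.} 17 (2015), 81--93.

\bibitem{rad} R. Radner, Paths of economic growth that are optimal with regard only to final states: a turnpike
theorem, {\em Rev. Econom. Stud.} 28 (1961), 98--104.

\bibitem{rot} U. G. Rothblum, Algebraic eigenspaces of nonnegative matrices,
{\em Linear Algebra Appl.} 12 (1975), 281--292.

\bibitem{tyn} W. F. Tyndall, A duality theorem for a class of continuous linear programming problems,
{\em J. Soc. Indust. Appl. Math.} 13 (1965), 644--666.

\bibitem{vm} J. Varney and I. D. Morris, On marginal growth rates of matrix products, arXiv:2209.00449.

\bibitem{wu} H.-C. Wu, Strong duality theorem for continuous-time linear programming problems,
arXiv preprint, May 2014.

\bibitem{ye} Y. Ye, On the von Neumann economic growth problem, {\em Math. Oper. Res.} 20 (1995), 617--633.

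\bibitem{zij} W. H. M. Zijm, {\em Nonnegative Matrices in Dynamic Programming}, Mathematisch Centrum,
Amsterdam, 1983.

\end{thebibliography}
\end{document}
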